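# A Phase Transition for Finite Identification by Primal–Dual Splitting on Graded Block-Sparse Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—The local theory of Primal–Dual (PD) splitting assumes that the limit of the iterates is non-degenerate. For linear programs, this assumption was recently shown to be superfluous. We prove that for the $\ell_{1,2}$-norm it can fail with high probability, together with finite identification, and that the failure has a sharp threshold. We run PD from zero on noiseless compressed sensing with $N=s^\alpha$ blocks of size two, $\alpha\ge2$, and $m=2s\log(N/s^\beta)$ Gaussian measurements, $0<\beta<1$. The signal has $s$ non-zero blocks, whose amplitudes are sufficiently small and decay sufficiently fast. With probability tending to one, it is the unique solution and has a non-degenerate certificate. PD then identifies its support if $\beta<1/2$, whereas for $\beta>1/2$ every late iterate has $s^{\beta-1/2+o(1)}$ spurious blocks. For such signals, the identification threshold $2s\log(N/\sqrt s)$ thus lies halfway between the thresholds for exact recovery and for the least-squares certificate.**

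## I. Introduction

We are interested in the block-sparse recovery problem

$$\min_{x\in(\mathbb R^2)^N}\ R(x)\stackrel{\rm def}{=}\sum_{j=1}^N\|x^j\|\quad\text{subject to}\quad Lx=b,\tag{1}$$

where $L=[L_1,\dots,L_N]$ with $L_j\in\mathbb R^{m\times2}$, and $b=Lx^\star$. The signal is $x^\star=(a_1u_1,\dots,a_su_s,0,\dots,0)$, with amplitudes $a_g>0$ and unit vectors $u_g\in\mathbb R^2$. Denote by $\mathrm{supp}(x)$ the set of non-zero blocks of $x$, and let $S=\{1,\dots,s\}$. The PD method of [3], started at $(x_0,v_0)=(0,0)$, reads

$$\left\lfloor\begin{aligned}x_{k+1}&=\mathrm{prox}_{\tau R}(x_k+\tau L^*v_k),\\ v_{k+1}&=v_k+\sigma\big(b-L(2x_{k+1}-x_k)\big).\end{aligned}\right.\tag{2}$$

It converges to a saddle point if $\tau,\sigma>0$ and $\tau\sigma\|L\|^2<1$. Up to the sign of $v$, this is the iteration used for the $\ell_{1,2}$ experiment of Liang, Fadili and Peyré [1].

A *certificate* is a vector $v$ with $L^*v\in\partial R(x^\star)$. It is *non-degenerate* if

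$$\|L_j^*v\|<1\quad\text{for all }j\notin S.\tag{3}$$

Building on partial smoothness [4], it is shown in [1], [2] that $\mathrm{supp}(x_k)=S$ for large $k$, provided that $x_k\to x^\star$ and the dual limit $v^\star$ satisfies (3). The local rates of those papers rest on this identification. Certificates are far from unique, however, so the hypothesis concerns the one that the algorithm selects.

Without (3), the support of late iterates can still be localized [5], [6]. Liu, Lu and Ge [7] have proved that on linear programs PD identifies the active set with no non-degeneracy assumption at all. In the other direction, small examples show that proximal methods can miss the support of a degenerate minimizer, see for instance [8, Example 5.3]. These results leave room for the hope that, on random instances of (1), the mere existence of a non-degenerate certificate suffices. We show that it does not. For a class of signals, we also determine to first order how many more measurements are needed.

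## II. Graded Signals and Finite Identification

**Definition II.1.** The signal $x^\star$ is *$\varepsilon$-graded* if $\max\{a_1,a_2/a_1,\dots,a_s/a_{s-1}\}\le\varepsilon$.

The geometric profile $a_g=\varepsilon^g$ is an example.

**Theorem II.2 (Identification threshold).** *Fix $\alpha\ge2$, $\beta\in]0,1[\setminus\{1/2\}$ and $\nu>0$. Let $N=\lceil s^\alpha\rceil$ and $m=\lceil2s\log(N/s^\beta)\rceil$. Let $u_1,\dots,u_s$ be deterministic, and let $L$ have independent $\mathsf N(0,1/m)$ entries. The following holds with probability tending to one as $s\to\infty$.*

*The matrix $L_S$ is injective and a non-degenerate certificate exists, so $x^\star$ is the unique solution of (1) whatever its amplitudes. Moreover, for all $\tau,\sigma>0$ with $\tau\sigma\|L\|^2<1$, there is $\varepsilon=\varepsilon(L,u,\tau,\sigma)>0$ such that, for every $\varepsilon$-graded signal:*

1) *if $\beta<1/2$, then $v^\star$ satisfies (3) and $\mathrm{supp}(x_k)=S$ for all large $k$;*

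2) *if $\beta>1/2$, then $v^\star$ violates (3) and, for all large $k$,*

$$s^{\beta-1/2-\nu}\le|\mathrm{supp}(x_k)\setminus S|\le s^{\beta-1/2+\nu}.\tag{4}$$

The endpoints of the range of $\beta$ are classical. To first order, $\beta=1$ is the threshold for exact recovery [9], [10]. The value $\beta=0$ is the threshold for the least-squares certificate, which governs support recovery by the penalized problem [11], [12]. For $N=s^3$, the thresholds for recovery, identification and the least-squares certificate are $4s\log s$, $5s\log s$ and $6s\log s$. In particular, claim 1) verifies the hypothesis of [1] in a regime where the least-squares construction fails.

The signal need not be adapted to $L$. For a fixed rule such as $\tau=\sigma=1/(2\|L\|)$, Fatou's lemma gives deterministic numbers $\varepsilon_s$ such that the conclusions hold for $a_g=\varepsilon_s^g$ with probability tending to one. We do not quantify $\varepsilon$, and we make no claim about comparable amplitudes or larger blocks.

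The proof has two parts. Section III shows that the dual iterates follow $s$ successive projected flows. It also shows that constraints which slow down the end of the last flow force spurious blocks in PD forever. Sections IV and V count these constraints. About $s^\beta$ of the vectors $L_j^*v$ reach the unit circle, where they behave like reflected random walks with steps of size about $s^{-1/2}$. This is the origin of the exponent $\beta-1/2$.

## III. Limit Dynamics of PD

In this section $L,u,\tau,\sigma$ are fixed. We assume that $L$ is surjective, that $L_S$ is injective, and that a non-degenerate certificate $\bar v$ exists. Constants depend neither on $k$ nor on the amplitudes, which are at most $1$. Define the compact convex sets

$$\mathcal F_l=\{v:\ L_g^*v=u_g\text{ for }g\le l,\ \ \|L_j^*v\|\le1\text{ for }j>l\}.$$

**Definition III.1 (Cascade).** Let $p_0=0$. For $l=1,\dots,s$, *stage $l$* is the solution of

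$$\dot p(t)\in L_lu_l-\mathcal N_{\mathcal F_{l-1}}(p(t)),\qquad p(0)=p_{l-1},\tag{5}$$

where $\mathcal N$ is the normal cone, and $p_l=p(\infty)$. We write $y_j=L_j^*p$. A constrained block $j\ge l$ *touches* when $\|y_j\|=1$.

Each stage is a flow of inverse scale space type [13]. On any compact convex set, such an inclusion has a unique Lipschitz solution. It satisfies $\frac d{dt}\langle L_lu_l,p\rangle=\|\dot p\|^2$ almost everywhere, and converges to a maximizer of $\langle L_lu_l,\cdot\rangle$ [14], [15]. Hence $p_l\in\mathcal F_l$.

Let $D^\star=\{j>s:\|L_j^*p_s\|=1\}$, and let $u_s^\perp$ be a unit vector orthogonal to $u_s$. In the last stage, set $\phi(t)=\langle u_s^\perp,y_s(t)\rangle$. For $D\subset D^\star$, define

$$H_D=\mathrm{ran}[L_1,\dots,L_{s-1}]+\mathrm{span}\{L_jL_j^*p_s:j\in D\cup\{s\}\},\qquad\Gamma(D)=\mathrm{dist}(L_su_s^\perp,H_D).$$

**Proposition III.2.** *The following holds for all $\varepsilon$-graded signals, if $\varepsilon$ is small enough.*

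1) *We have $\|L_j^*v^\star\|<1$ for $j\notin S\cup D^\star$, and $S\subset\mathrm{supp}(x_k)\subset S\cup D^\star$ for all large $k$.*

2) *Suppose that $L_{S\cup D^\star}$ is injective, and let $G\subset D^\star$. Suppose that at all large times of the last stage, $\phi(t)\ne0$ and every block of $G\cup\{s\}$ touches. Then $\Gamma(\mathrm{supp}(x_k)\setminus S)\le\Gamma(G)$ for all large $k$.*

We use the proximal point form of PD [16]. Set $z_k=(x_k,v_k)$, $d_k=z_k-z_{k-1}$ and $r_k=\|d_k\|_V$, where

$$V=\begin{pmatrix}\mathrm{Id}/\tau&L^*\\L&\mathrm{Id}/\sigma\end{pmatrix}\succ0.$$

For $k\ge1$, iteration (2) becomes

$$Vd_k=(f_k,\ b-Lx_k),\qquad f_k=L^*v_k-\eta_k,\qquad\eta_k\in\partial R(x_k).\tag{6}$$

If $\bar z=(\bar x,w)$ and $L^*w\in\partial R(\bar x)$, monotonicity of $\partial R$ gives

$$\|z_k-\bar z\|_V^2-\|z_{k-1}-\bar z\|_V^2\le2\langle b-L\bar x,v_k-w\rangle.\tag{7}$$

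Taking $\bar z=(x^\star,\bar v)$ shows that the iterates are uniformly bounded. In this section, $\Delta$ denotes the increment from $k$ to $k+1$. Subtracting two instances of (6) yields

$$r_k^2-r_{k+1}^2=\|\Delta d\|_V^2+2\sum_j\langle\Delta\eta^j,\Delta x^j\rangle,\tag{8}$$

where every term on the right is non-negative.

**Lemma III.3.** *Let $\mathcal E_k=R(x^\star)-\langle x^\star,\eta_k\rangle\ge0$. For $k\ge1$ and $\gamma\in]0,1[$,*

$$\|x_k-x^\star\|\le Cr_k\le C'/k,\tag{9}$$

$$(1-\gamma)\sum_{i>k}r_i^2\le\mathcal E_k+C_\gamma r_k^2.\tag{10}$$

*Proof.* Let $h=x_k-x^\star$, so that $\|Lh\|\le Cr_k$. For some $c>0$,

$$\langle\bar v,Lh\rangle+c\|h^{S^c}\|\le R(x_k)-R(x^\star)\le\langle v_k,Lh\rangle-\langle f_k,h\rangle\le Cr_k.$$

Injectivity of $L_S$ gives the first inequality in (9).

Let $\psi_k=\langle f_k,x_k-x^\star\rangle=O(r_k^2)$. Since $\langle x_{k+1},\Delta\eta\rangle\ge0$,

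$$\mathcal E_k-\mathcal E_{k+1}\ge\langle x^\star-x_{k+1},L^*\Delta v-\Delta f\rangle=r_{k+1}^2-\Delta\psi+\langle x_{k+1}+x_k-2x^\star,\Delta f\rangle.$$

The last term is at least $-Cr_k\|\Delta d\|_V$. By (8), this is at least $-\gamma r_{k+1}^2-C_\gamma(r_k^2-r_{k+1}^2)$. Summing proves (10).

Finally, $\mathcal E_k=R(x^\star)-R(x_k)+\langle h,\eta_k\rangle\le Cr_k$. So $\Sigma_k=\sum_{i\ge k}r_i^2$ satisfies $\Sigma_k^2\le C(\Sigma_k-\Sigma_{k+1})$, whence $\Sigma_k=O(1/k)$. As $r_k$ is non-increasing, $r_k=O(1/k)$. ∎

*Proof of Proposition III.2.* It suffices to argue along an arbitrary sequence of $\varepsilon$-graded signals with $\varepsilon\to0$. Asymptotic notation refers to this sequence unless stated otherwise.

*Convergence to the cascade.* By (9) and $r_1=\sqrt\sigma\|b\|$, we have $\sup_k\|x_k\|\to0$. Suppose that $v_k\to p_{l-1}$ along some indices $k=o(1/a_l)$, as is the case for $l=1$.

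By (9), the paths $t\mapsto v_{\lfloor t/(\sigma a_l)\rfloor}$ have subsequential limits $\tilde p$, locally uniformly on $]0,\infty[$, and these limits are locally Lipschitz. For fixed $t>0$ and $g<l$, we have $x_k^g-a_gu_g=O(a_l)=o(a_g)$ at $k=\lfloor t/(\sigma a_l)\rfloor$. So $\eta_k^g\to u_g$, and $\tilde p(t)\in\mathcal F_{l-1}$.

Set $\tilde p(0)=p_{l-1}$. Sum (7) with $\bar x=(a_1u_1,\dots,a_{l-1}u_{l-1},0,\dots)$ and $w\in\mathcal F_{l-1}$. In the limit,

$$\|\tilde p(t)-w\|^2-\|\tilde p(t')-w\|^2\le2\int_{t'}^t\langle L_lu_l,\tilde p-w\rangle,\qquad0\le t'<t.$$

The choice $w=p_{l-1}$ gives continuity at $0$, and differentiation gives (5). Thus $\tilde p$ is stage $l$. Letting $t\to\infty$ slowly enough provides the indices required for stage $l+1$.

Call indices $k$ *late* if $a_sk\to\infty$. By (7), the distance $\|z_k-(x^\star,p_s)\|_V$ is non-increasing. So for late indices,

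$$v_k\to p_s,\qquad\eta_k\to L^*p_s,\qquad r_k=o(a_s),\qquad\|x_k^g\|\sim a_g\quad(g\le s).$$

This proves 1).

Let $\phi_k=\langle u_s^\perp,\eta_k^s\rangle$. Recall that $x_k^j=\|x_k^j\|\eta_k^j$, and that $x_k^j=O(r_k)$ for $j>s$. Hence, if $k$ is late and $x_k^j=o(r_k)$ for all $j\notin S\cup D$,

$$\mathrm{dist}(b-Lx_k,H_D)=(1+o(1))\,a_s|\phi_k|\,\Gamma(D)+o(r_k).\tag{11}$$

Choose $\ell>\Gamma(G)$ such that $\Gamma$ takes no value in $]\Gamma(G),\ell]$. Call $k$ *slow* if $\phi_k\ne0$ and $r_k\le\ell\sqrt\sigma\,a_s|\phi_k|$.

*There is a late slow index.* At large times of the last stage, $\dot p$ is orthogonal to $\mathrm{ran}\,L_g$ for $g<s$, and to $L_jy_j$ for $j\in G\cup\{s\}$. Decompose $u_s$ along $y_s$ and its orthogonal direction in the identity $\|\dot p\|^2=\langle L_su_s,\dot p\rangle$. This gives $\|\dot p\|\le\ell'|\phi|$ at almost all large times, for some $\ell'<\ell$. So for large $t$,

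$$1-\langle u_s,y_s(t)\rangle=\int_t^\infty\|\dot p\|^2\le\ell'^2\int_t^\infty\phi^2.$$

Fix such a $t$, and suppose that along a subsequence no index from $k=\lfloor t/(\sigma a_s)\rfloor$ onwards is slow. A block $g<s$ contributes $\frac{a_g}2\|u_g-\eta_k^g\|^2=O(a_s^2/a_g)=o(a_s)$ to $\mathcal E_k$. Divide (10) by $a_s$, apply Fatou's lemma, and let $\gamma\to0$. We obtain

$$\ell^2\int_t^\infty\phi^2\le1-\langle u_s,y_s(t)\rangle.$$

This is impossible since $\phi\neq0$. As $t$ is arbitrarily large, a diagonal argument yields a late slow index.

*The successor of a late slow index is slow.* Suppose that along a subsequence, $k$ is late and slow while $k+1$ is not slow. Since $\Delta\eta=O(r_k)$, we have $\phi_{k+1}=(1+O(a_s))\phi_k\ne0$. Therefore

$$r_k\sim r_{k+1}\sim\ell\sqrt\sigma\,a_s|\phi_k|,\qquad r_k^2-r_{k+1}^2=O(a_sr_k^2).$$

By (8) and (6), $\Delta f$ and $L\Delta x$ are $o(r_k)$. Injectivity of $L_{S\cup D^\star}$ gives $\Delta x=o(r_k)$. It follows that

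$$\Delta\eta=L^*\Delta v+o(r_k),\qquad\Delta v=\sigma(b-Lx_k)+o(r_k),\qquad\|\Delta v\|\sim\sqrt\sigma\,r_k.$$

For $g<s$, we have $2\langle\Delta\eta^g,\Delta x^g\rangle=(\|x_k^g\|+\|x_{k+1}^g\|)\|\Delta\eta^g\|^2$. So (8) and $a_s=o(a_g)$ imply $\Delta\eta^g=o(r_k)$.

Pass to a subsequence along which $x_k^j/r_k$ converges for every $j>s$, and let $D\subset D^\star$ collect the non-zero limits. For $j\in D\cup\{s\}$, both $\eta_k^j$ and $\eta_{k+1}^j$ are unit vectors, so $\langle L_j^*p_s,\Delta\eta^j\rangle=o(r_k)$. The projection of $\Delta v$ onto $H_D$ is thus $o(r_k)$. By (11),

$$\sqrt\sigma\,r_k=\sigma a_s|\phi_k|\,\Gamma(D)+o(r_k).$$

Hence $\Gamma(D)=\ell$, contrary to the choice of $\ell$.

*Conclusion.* All indices beyond some late one are therefore slow. By (6) and the Cauchy–Schwarz inequality for $V$, we have $\sqrt\sigma\|b-Lx_k\|\le r_k$. Now (11) gives $\Gamma(\mathrm{supp}(x_k)\setminus S)\le\ell+o(1)$, uniformly over these indices. Since $\Gamma$ takes finitely many values, none in $]\Gamma(G),\ell]$, claim 2) follows. ∎

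## IV. The Cascade under Gaussian Measurements

We now adopt the setting of Theorem II.2, and asymptotic notation refers to $s\to\infty$. "W.h.p." means with probability tending to one. We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $\|X\|\le(\log s)^CY$, uniformly in all indices and times.

We use standard concentration bounds for Gaussian vectors, Gaussian matrices and random projections [17]. Union bounds over polynomially many such events are implicit. Set

$$\mu=s^{-1/2},\qquad\delta=s^{(\beta-1)/2},\qquad n=\lceil s^\beta\log s\rceil,\qquad\kappa_l=1-2l/m=1-o(1).$$

Let $\Pi_l$ be the projector onto $(\mathrm{ran}[L_1,\dots,L_l])^\perp$, and let $Q_l=\Pi_{l-1}-\Pi_l$. Let $c_l$ be the least-norm solution of $L_g^*c=u_g$, $g\le l$. Define

$$\mathcal A=\{j:\ \|L_j^*c_l\|\ge1-1/\log s\ \text{ for some }l\le\min(s,j-1)\}.$$

### A. Matrix estimates

**Lemma IV.1.** *W.h.p., the following hold for all $l'\le l\le s$ and $i,j>l$.*

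1) *$L_i^*\Pi_lL_j=\kappa_l\mathbf 1_{i=j}\mathrm{Id}+\tilde O(\mu)$ and $\|Q_lL_j\|\lesssim\mu$.*

2) *$\mathcal A\cap S=\emptyset$, $|\mathcal A|\le n$, $\|L_j^*c_l\|\le2$ and $\|L_j^*(c_l-c_{l'})\|\lesssim\mu\sqrt{l-l'}$.*

3) *For all $l_j\in\{0,\dots,s\}$ and all points $t_j,t_i'$ of a totally ordered set,*

$$\big\|\big(\mathbf 1_{\{i\ne j,\ t_i'\le t_j\}}L_j^*\Pi_{l_j}L_i\big)_{j,i\in\mathcal A}\big\|\lesssim\delta.$$

*Proof.* Claim 1) follows by conditioning on $L_1,\dots,L_l$.

By the inverse Wishart law, $\vartheta_l=\|c_l\|^2/m$ is distributed as $l/\chi^2_{m-2l+1}$. So for any given $l=s-O(s/\log s)$ and $r=1-O(1/\log s)$, w.h.p.

$$e^{-r^2/(2\vartheta_l)}\asymp s^\beta/N.\tag{12}$$

The increments $c_l-c_{l-1}\in\mathrm{ran}\,Q_l$ are orthogonal. Given the blocks of $S$ that precede $j$, the sequence $(L_j^*c_l)_l$ is therefore a planar Brownian motion sampled at the times $\vartheta_l\le\vartheta_s$. By Lévy's inequality, such a motion reaches radius $r$ before time $\vartheta$ with probability at most $2e^{-r^2/(2\vartheta)}$.

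Since $s^{1+\beta}/N\to0$ and $N(s^\beta/N)^4\to0$, Markov's inequality gives the first three assertions of 2). The fourth follows from $\|c_l-c_{l-1}\|\le3$, which is a consequence of 1) and $\|u_l-L_l^*c_{l-1}\|\le2$.

For 3), condition on $L_S$. Fix a set of at most $n$ blocks outside $S$, the indices $l_j$, the ordering of the points, and two unit vectors. The corresponding bilinear form is a quadratic form in standard Gaussian variables. Its matrix has zero trace, operator norm at most $1/m$, and Frobenius norm at most $m^{-1/2}$. By the Hanson–Wright inequality [17], its modulus exceeds $x\le1$ with probability at most $2e^{-cmx^2}$. With $1/4$-nets for the unit vectors, there are $e^{O(n\log s)}$ choices in all. Take $x=C\sqrt{n\log s/m}$. ∎

In particular, for $j>l$,

$$L_{\mathcal A\cup\{j\}}^*\Pi_lL_{\mathcal A\cup\{j\}}=\kappa_l\mathrm{Id}+\tilde O(\delta).\tag{13}$$

### B. Localization

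For $E\subset\{s+1,\dots,N\}$ with $|E|\le2$, define the *pruned cascade* $p^E$ as in (5), except that stage $l$ omits the constraints of the blocks in $E\cup\{l+1,\dots,s\}$. For large $s$, its constraint sets are almost surely compact. Relations involving derivatives are understood almost everywhere.

**Lemma IV.2 (One stage).** *Assume the conclusions of Lemma IV.1. In stage $l$ of a pruned cascade, as long as only blocks of $\mathcal A\cup\{l\}$ touch,*

$$\dot p=\Pi_{l-1}\Big(L_l\omega-\sum_{j\in\mathcal A}\lambda_jL_jy_j\Big),\qquad\omega=u_l-\lambda_ly_l,\tag{14}$$

*where $\lambda_j\ge0$ vanishes unless $j$ touches. If $D$ is the set of touching blocks in $\mathcal A$, then*

$$\begin{gathered}\|\lambda_D\|\lesssim\mu\sqrt{|D|}\,\|\omega\|,\qquad\dot y_l=\kappa_l\omega+\tilde O(\delta)\|\omega\|,\qquad\|\dot p\|\le2\|\omega\|,\\ \|u_l-y_l\|\le2\|\omega\|,\qquad\int_t^{t'}\|\omega\|\le4\|u_l-y_l(t)\|.\end{gathered}\tag{15}$$

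*Proof.* By (13), the active constraints have independent gradients, which gives (14). For $j\in D$ we have $\langle y_j,\dot y_j\rangle=0$. This is a linear system for $\lambda_D$, with matrix $\mathrm{Id}+o(1)$ and right-hand side entries $\tilde O(\mu)\|\omega\|$. The first three estimates follow.

Drop the index $l$, and let $\Psi=\|u-y\|+\langle u,u-y\rangle\le2\|u-y\|$. If $\|y\|<1$, then $\omega=u$, and $\dot\Psi\le-1+o(1)$ because $\langle u,u-y\rangle\ge0$.

If $\|y\|=1$, then $\langle y,\dot y\rangle=0$, so $\langle y,\omega\rangle=o(\|\omega\|)$. Let $\psi$ be the angle between $u$ and $y$. Then $\|\omega\|=(1+o(1))\sin\psi$ and $\cos\psi=\lambda+\langle y,\omega\rangle\ge-o(1)$. Hence $\|u-y\|\le\frac32\|\omega\|$ and $\langle u-y,\dot y\rangle=\langle u,\dot y\rangle=(1+o(1))\|\omega\|^2$.

In both cases, $\|u-y\|\le2\|\omega\|$ and $\dot\Psi\le-\|\omega\|/2$. ∎

We concatenate the stages, each including its endpoint $t=\infty$. For $j\in\mathcal A$, let $\Lambda_j=\int\lambda_j$ and $P_j=\int\lambda_jy_j$, integrated from the start of the cascade. Set both to zero for $j\notin\mathcal A$. By (14), in stage $l$,

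$$\Pi_lp=-\Pi_lL_{\mathcal A}P.\tag{16}$$

The next estimate is of the kind used by Tanaka [18].

**Lemma IV.3.** *Let $\kappa>0$ and $j\in\mathcal A$. Suppose that on some interval, $y_j+\kappa P_j$ stays within $M\le1/2$ of its initial value. Then $\kappa\Lambda_j$ increases by at most $2M$, and $y_j$ stays within $3M$ of its initial value.*

*Proof.* Let $t_0$ be the initial time and $\tilde y=y_j(t_0)-\kappa(P_j-P_j(t_0))$, so that $\|\tilde y-y_j\|\le M$. Then

$$\tfrac d{dt}\|\tilde y\|^2=-2\kappa\lambda_j\langle\tilde y,y_j\rangle\le-\kappa\lambda_j.$$

Moreover, $\|\tilde y(t_0)\|\le1$, and $\|\tilde y\|^2\ge1-2M$ whenever $j$ touches. Both claims follow. ∎

**Lemma IV.4 (Localization).** *W.h.p., a non-degenerate certificate exists, $L_{S\cup\mathcal A}$ is injective, and the cascade equals $p^\emptyset$. In stage $l$, only blocks of $\mathcal A\cup\{l\}$ touch, and for all $j>l$,*

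$$y_j=L_j^*c_{l-1}-\kappa_lP_j+\tilde O(\delta),\qquad\Lambda_j\lesssim1,\qquad\|p_l-c_l\|\le4\sqrt n.\tag{17}$$

*Proof.* Stop $p^E$ if the arc traced in the current stage reaches length $17$. Stop it also at the end of stage $l$ unless $y_l=u_l$, $\|p^E-c_l\|\le4\sqrt n$ and, when $l<s$, $\|y_{l+1}\|\le1$.

In stage $l$, the stopped path $p^E-c_{l-1}$ has norm $O(\sqrt n)$ and length at most $17$. It is independent of $L_j$ if $j\in E$ or $l<j\le s$. Applying Gaussian tails on a $1/s$-net of the path, we get w.h.p., for all $E$ and $l$,

$$\|L_j^*(p^E-c_{l-1})\|\lesssim\delta\qquad\text{if }j\in E\text{ or }l<j\le s.\tag{18}$$

Let $|E|\le1$, and let $j>s$ lie outside $\mathcal A\cup E$. Up to the first time that $j$ touches, $p^E=p^{E\cup\{j\}}$. So (18) gives $\|y_j\|\le1-1/\log s+\tilde O(\delta)<1$, and $j$ never touches. The same bound holds for $l<j\le s$.

Lemma IV.2 therefore applies. Each stage has length at most $16$ and ends with $y_l=u_l$. At that time $p^E-c_l$ lies in $\mathrm{ran}(\Pi_lL_{\mathcal A\setminus E})$ by (16), and $\|L_{\mathcal A\setminus E}^*(p^E-c_l)\|\le3\sqrt n$. By (13), its norm is at most $4\sqrt n$. So $p^E$ is never stopped, and $p^\emptyset$ is the cascade.

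By (13), $L_{S\cup\mathcal A}$ is injective. We can thus perturb $p_s$ so as to shrink all $y_j$, $j\in\mathcal A$, while keeping $L_S^*p_s$ fixed. This produces a non-degenerate certificate.

For $j\notin\mathcal A$, (17) follows from (18). For $j\in\mathcal A$, compare $p$ with $p'=p^{\{j\}}$. The path $p$ solves the inclusion of $p'$ with the additional forcing $-\lambda_jL_jy_j$. By monotonicity, $\|p-p'\|\le2\Lambda_j$. Then (16) and (13) give $\|P-P'\|\le4\Lambda_j$, and

$$L_j^*(p-p')=L_j^*Q_l(p-p')-L_j^*\Pi_lL_{\mathcal A}(P-P')=-\kappa_lP_j+\tilde O(\delta)\Lambda_j.$$

With (18), this is the first formula of (17), with error $\tilde O(\delta)(1+\Lambda_j)$.

As long as $\Lambda_j\le\delta^{-1/2}$, that formula implies $\|P_j\|\le4$ and $y_j+P_j=L_j^*c_{l-1}+o(1)$. By Lemma IV.1, the stages split into $\tilde O(1)$ intervals on which $L_j^*c_{l-1}$ moves by at most $1/4$. By Lemma IV.3, $\Lambda_j$ grows by at most $1$ on each of them. By continuity, $\Lambda_j$ never reaches $\delta^{-1/2}$, and $\Lambda_j\lesssim1$. ∎

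### C. Counting blocks near the circle

We must refine (17) from precision $\delta$ to precision $\mu$. Fix

$$0<\rho<\min\{1-\beta,|\beta-1/2|,\nu\}/10.$$

Choose integers $T_1>\dots>T_q$, with $q$ independent of $s$, such that

$$T_1=\lceil s^{1-2\rho}\rceil,\qquad T_q=K\stackrel{\rm def}{=}\lceil(\log s)^{C_1}\rceil,\qquad s^{-\rho}\le T_{i+1}/T_i\le s^{-\rho/3}\quad(i<q).$$

Put $T_{q+1}=0$ and $h_i=\sqrt{T_i/m}$. *Window $i$* consists of the stages $s-T_i+1,\dots,s-T_{i+1}$.

The *gap* of a block $j>s$ is $\gamma_j=1-\|y_j\|$. Let $B_i$ be the set of blocks whose gap at the start of window $i$ is at most $h_i(\log s)^{C_0}$. Let $B_i'$ be the set of those whose gap is then at most $h_i$. The constants $C_0,C_1$ are fixed below. By (17), $B_i\subset\mathcal A$.

Within one window we drop the index $i$, and $\Delta$ now denotes the increment from the start of the window. Put

$$l_0=s-T,\qquad\Pi=\Pi_{l_0},\qquad\kappa=\kappa_{l_0},\qquad\zeta_g=u_g-L_g^*c_{l_0}\quad(l_0<g\le s).$$

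Let $\mathcal G$ be the $\sigma$-field generated by the blocks $L_j$ with $j\le l_0$ or $j>s$. The first $l_0$ stages of the stopped path $p^\emptyset$ are $\mathcal G$-measurable, and we use this version of the cascade when conditioning. Given $\mathcal G$, the $\zeta_g$ are independent with laws $\mathsf N(u_g,\vartheta_{l_0}\mathrm{Id})$. They are also independent of the Gaussian matrices $\Pi L_g$.

**Lemma IV.5 (Weak interaction).** *W.h.p., in each window there are numbers $I_j\ge0$, $j\in\mathcal A$, with $\|I\|\lesssim\delta h\sqrt{|B|}$, such that in stage $l$*

$$\Big\|\Delta y_j+\kappa\Delta P_j-\frac1\kappa\sum_{g=l_0+1}^lL_j^*\Pi L_g\zeta_g\Big\|\le I_j+\tilde O(h^2+h\delta+\mu).\tag{19}$$

*The logarithmic exponent in (19) does not depend on $C_0$ or $C_1$. The quantity $M_j=\sup\|\Delta y_j+\kappa\Delta P_j\|$ satisfies*

$$M_j\lesssim h+\delta,\qquad M_j\le I_j+\tfrac14h(\log s)^{C_0}.\tag{20}$$

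*At most $2|B|$ blocks outside $S$ touch during the window.*

*Proof.* Let $w=p_{l_0}-c_{l_0}$. By (16),

$$\Delta p=(c_l-c_{l_0})-(\Pi-\Pi_l)w+Q_l(p-p_l)-\Pi_lL_{\mathcal A}\Delta P.$$

We apply $L_j^*$ to the four terms in turn.

Let $W=\Pi[L_{l_0+1},\dots,L_l]$ and $\zeta=(\zeta_g)_{l_0<g\le l}$. The first term is $W(W^*W)^{-1}\zeta$, and $W^*W=\kappa\mathrm{Id}+\tilde O(h)$. It differs from $W\zeta/\kappa$ by a vector of norm $\tilde O(h\sqrt T)$, whose conditional law is rotation invariant in $\mathrm{ran}\,\Pi$. The image of this difference under $L_j^*$ is thus $\tilde O(h^2)$.

Given $\mathcal G$, $\Pi-\Pi_l$ is a uniformly random projector of rank $2(l-l_0)$ in $\mathrm{ran}\,\Pi$. By concentration and polarization,

$$L_j^*(\Pi-\Pi_l)w=\frac{2(l-l_0)}{\kappa m}L_j^*w+\tilde O\Big(\frac{\sqrt T}m\|w\|\Big)=\tilde O(h^2+h\delta),$$

since $\|L_j^*w\|\le3$ and $\|w\|\le4\sqrt n$.

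The third term contributes $\tilde O(\mu)$, because $\|p-p_l\|\le16$.

In the fourth term, the diagonal part is $L_j^*\Pi_lL_j\Delta P_j=\kappa\Delta P_j+\tilde O(\mu+h^2)$. Define $I_j$ as the maximum over the window of $\|\sum_{i\ne j}L_j^*\Pi_lL_i\Delta P_i\|$. This proves (19).

The first bound in (20) follows from (17) and Lemma IV.1. The second follows from the above decomposition and $L_j^*(c_l-c_{l_0})=\tilde O(h)$, for a large enough $C_0$, which we now fix.

It remains to bound $I$. Let $\bar\Lambda_i$ be the total increase of $\Lambda_i$ in the window, and let $t_j$ be a time at which $I_j$ is attained. When $\bar\Lambda_i>0$, draw an auxiliary time $t_i'$ with law $d\Lambda_i/\bar\Lambda_i$. Then

$$\Delta P_i(t_j)=\mathbb E\big[\mathbf 1_{\{t_i'\le t_j\}}\bar\Lambda_iy_i(t_i')\big].$$

Claim 3) of Lemma IV.1 and Jensen's inequality give $\|I\|\lesssim\delta\|\bar\Lambda\|$.

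By Lemma IV.3, $\bar\Lambda_j\le3M_j$. If a block $j\notin B$ touches, then $M_j$ is at least its initial gap, so $h\le M_j\le2I_j$ by (20). Consequently,

$$\|\bar\Lambda\|\le\tilde O(h)\sqrt{|B|}+6\|I\|.$$

These two bounds give $\|I\|\lesssim\delta h\sqrt{|B|}$. Finally, the touching blocks outside $B$ have $I_j\ge h/2$, so there are $\tilde O(\delta^2)|B|\le|B|$ of them. ∎

For $j\in B$, let $\bar y_j$ be the direction of $y_j$ at the start of the window. By (13), the vectors $\kappa^{-1/2}\Pi L_j\bar y_j$ have Gram matrix $\mathrm{Id}+\tilde O(\delta)$. Symmetric orthonormalization gives $\mathcal G$-measurable orthonormal vectors $e_j\in\mathrm{ran}\,\Pi$ with

$$\Pi L_j\bar y_j=\sqrt\kappa\,e_j+\tilde O(\delta).\tag{21}$$

Given $\mathcal G$ and $(\zeta_g)$, the vectors $\xi_{jg}=\sqrt m\,L_g^*e_j$ are independent standard Gaussian vectors of $\mathbb R^2$.

**Lemma IV.6.** *W.h.p., $|B_i|\lesssim s^{\beta+\rho}h_i$ for all $i\le q$. If $\beta>1/2$, then also $|B_i'|\gtrsim s^{\beta-\rho}h_i$.*

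*Proof.* We use induction on $i$.

*First window.* The upper bound follows from $B_1\subset\mathcal A$. For the lower bound, condition on $L_S$. Let $r=1-h/2$, and let $\mathsf M$ be the maximal norm of a planar Brownian motion on $[0,\vartheta_{l_0}]$. Since $\vartheta_{l_0}\le1$ and $\mathbb P(\mathsf M>r)\le1/2$, the Gaussian isoperimetric inequality [19] gives

$$\mathbb P(\mathsf M>r+x)\le e^{-x/2}\,\mathbb P(\mathsf M>r),\qquad x\ge0.$$

Take $x=rh^2$ and use Brownian scaling. By (12), the first exit from the disc of radius $r$ falls in $[\vartheta_{l_0}/(1+h^2)^2,\vartheta_{l_0}]$ with probability at least $ch^2s^\beta/N$. The remaining time is $o(h^2)$, so the motion then stays within $h/4$ of its exit point with probability $1-o(1)$.

On this event for block $j$, we have $\max_{l\le l_0}\|L_j^*c_l\|\le1-h/4$ and $\|L_j^*c_{l_0}\|\ge1-3h/4$. By (17), the block does not touch before the window and belongs to $B_1'$. These events are conditionally independent, so $|B_1'|\gtrsim s^\beta h^2\gtrsim s^{\beta-\rho}h$ w.h.p.

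*Induction step.* Let $h'=h_{i+1}\ge s^{-\rho/2}h$. Call $j$ *exceptional* if $I_j>h'/100$. By Lemma IV.5, the number of exceptional blocks is

$$\tilde O(\delta^2s^\rho|B|)\lesssim s^{\beta-7\rho}h',$$

which is negligible for both bounds. By (20), a non-exceptional block of $\mathcal A\setminus B$ does not touch, and does not belong to $B_{i+1}$.

Let $j\in B$ be non-exceptional, with initial gap $\gamma_j^0$. By (20) and Lemma IV.3, $\Delta y_j$ and $\Delta\Lambda_j$ are $\tilde O(h)$. Project (19) onto $\bar y_j$. The remainder in (21) is $\mathcal G$-measurable, so it contributes $\tilde O(\delta h)$ by Gaussian tails. We obtain

$$\big|\gamma_j-\gamma_j^0+X_j(l)-\kappa\Delta\Lambda_j\big|\le I_j+\tilde O(h^2+h\delta)+\tilde O(\mu),$$

where $X_j(l)=(\kappa m)^{-1/2}\sum_{g=l_0+1}^l\langle\xi_{jg},\zeta_g\rangle$.

Given $\mathcal G$ and $(\zeta_g)$, the $X_j$ are independent Gaussian walks. Their total variance $\varsigma^2$ is of order $h^2$ w.h.p. Interpolate them by independent Brownian bridges, which changes their maxima by $\tilde O(\mu)$. Fix $C_1$ so large that both $\tilde O(\mu)$ terms are $o(h_q)$. The term $\tilde O(h^2+h\delta)$ is $o(h')$, since $h,\delta\le s^{-\rho}$.

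The gap is non-negative, and $\Lambda_j$ increases only when the gap vanishes. By Skorokhod's reflection formula [20], the final gap is therefore within $h'/10$ of

$$Z_j=\max\{\gamma_j^0,\max X_j\}-X_j(\text{end}).$$

The $Z_j$ are conditionally independent. Each is the endpoint of a reflected Brownian motion, and so has the law of $|\mathsf N(\gamma_j^0,\varsigma^2)|$. Thus

$$\mathbb P\big(Z_j\le2h'(\log s)^{C_0}\big)\lesssim h'/h\quad(j\in B),\qquad\mathbb P(Z_j\le h'/2)\ge ch'/h\quad(j\in B').$$

Markov's inequality gives the upper bound on $|B_{i+1}|$. If $\beta>1/2$, then $|B'|h'/h\to\infty$, and Chebyshev's inequality gives the lower bound on $|B_{i+1}'|$. ∎

## V. Proof of Theorem II.2

Lemma IV.4 gives the first assertion of the theorem and the injectivity assumptions of Section III. Also, $L$ is almost surely surjective. By Lemmas IV.5 and IV.6, the number of blocks outside $S$ that touch in the last window is at most

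$$2|B_q|\lesssim s^{\beta-1/2+\rho}.\tag{22}$$

This bounds $|D^\star|$. If $\beta<1/2$, then $D^\star=\emptyset$, and Proposition III.2 proves claim 1). If $\beta>1/2$, it proves the upper bound in (4).

It remains to prove the lower bound. Assume $\beta>1/2$, and work in the last window, which has $K=\tilde O(1)$ stages.

*The last stage.* Since $\vartheta_{l_0}\asymp1/\log s$, w.h.p.

$$\max_g\|\zeta_g-u_g\|=o(1),\qquad|\langle u_s^\perp,\zeta_s\rangle|\ge1/\log s.$$

Orient $u_s^\perp$ so that this inner product is positive. By (17) and Lemma IV.1, $u_g-y_g=\zeta_g+\tilde O(\delta)$ at the start of stage $g$.

So the last stage starts with $y_s=o(1)$ and $\phi\le-1/(2\log s)$. Inside the disc, $\dot y_s=\kappa_su_s+\tilde O(\delta)$. Hence $y_s$ reaches the circle before time $2$, with $\phi<0$ and $\langle u_s,y_s\rangle>1/2$.

It then stays on the circle, because $\langle u_s,y_s\rangle$ is non-decreasing and $\|y_s\|$ would increase inside the disc. On the circle, the proof of Lemma IV.2 gives $\|\omega\|=(1+o(1))|\phi|$, so $|\dot\phi|\le3|\phi|$. Thus $\phi<0$ at all finite times. It follows that $u_s-y_s$ always has non-negative coordinates in the basis $(u_s,u_s^\perp)$, and that $\dot y_s/\|\dot y_s\|\to u_s^\perp$ as $t\to\infty$.

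*Blocks that are pushed outwards.* Let $A=100\log K$, and write

$$\xi_{jg}=A(s-g+1)^{-1/2}u_g+A\mathbf 1_{g=s}u_s^\perp+\xi'_{jg}.$$

Let $G$ be the set of $j\in B_q'$ such that, for every stage $g$ of the window,

$$\|\xi'_{jg}\|\le\log K,\qquad\Big|\sum_{g'=g}^s\langle\xi'_{jg'},\zeta_{g'}\rangle\Big|\le\sqrt{s-g+1}\,\log K.$$

These inequalities define a symmetric subset of $\mathbb R^{2K}$ of standard Gaussian measure at least $1/2$. By Jensen's inequality, translating a symmetric set by a vector $a$ multiplies its Gaussian measure by at least $e^{-\|a\|^2/2}$. Here $\|a\|^2=O(\log^3K)=o(\log s)$.

Given $\mathcal G$ and $(\zeta_g)$, the blocks of $B_q'$ therefore belong to $G$ independently, each with probability $s^{-o(1)}$. By Lemma IV.6, w.h.p.

$$|G|\ge s^{\beta-1/2-2\rho}.\tag{23}$$

*These blocks touch at all large times.* Let $j\in G$. We claim that in stage $g$, whenever $j$ does not touch,

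$$\sqrt{\kappa m}\,\frac d{dt}\|y_j\|=\langle\xi_{jg},\dot y_g\rangle+\tilde O(\delta)\|\omega\|.\tag{24}$$

Indeed, by (15) and (22), the sum in (14) contributes $\tilde O(\mu^2|B_q|)\|\omega\|=\tilde O(\mu\delta)\|\omega\|$ to $\dot y_j$. By (20) and Lemma IV.3, $y_j/\|y_j\|=\bar y_j+\tilde O(\delta)$. Moreover,

$$L_j^*(\Pi-\Pi_{g-1})L_g=\sum_{l_0<l<g}L_j^*Q_lL_g=\tilde O(\mu^2).$$

With (21), these facts give

$$L_g^*\Pi_{g-1}L_j\frac{y_j}{\|y_j\|}=\sqrt{\kappa/m}\,\big(\xi_{jg}+\tilde O(\delta)\big).\tag{25}$$

Now (24) follows from (14) and (15).

Integrate the right-hand side of (24) from a time $t$ of stage $g$ to the end of the cascade, using (15) for the error. If $g=s$ and $t<\infty$, the integral is at least

$$(A-\log K-o(1))\,\|u_s-y_s(t)\|>0.$$

If $g<s$, the complete stages contribute at least $(A/2-\log K)\sqrt{s-g}$. The incomplete stage contributes at least $-3\log K$, since $\langle u_g,u_g-y_g\rangle\ge0$. The integral is then at least $40\sqrt{s-g}\,\log K$. From the start of the window, it exceeds $\sqrt K\ge\sqrt{\kappa m}\,\gamma_j^0$.

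Suppose that $j$ does not touch at arbitrarily large finite times of the last stage. Integrate (24) from its last touching time before the end, or from the start of the window if there is none. This yields $\|L_j^*p_s\|>1$, which is absurd.

So $j$ touches at arbitrarily large times. At large times the right-hand side of (24) is positive, because $\langle\xi_{js},u_s^\perp\rangle\ge A-\log K$. The block can then no longer leave the circle.

The assumptions of claim 2) of Proposition III.2 are thus met. For small $\varepsilon$ and large $k$, the set $D_k=\mathrm{supp}(x_k)\setminus S$ satisfies $\Gamma(D_k)\le\Gamma(G)$.

*Counting the spurious blocks.* Evaluate $y_j$ at $p_s$, and let $\Omega$ be the projector onto $H_\emptyset^\perp$. Since $\Pi_s\preceq\Omega\preceq\Pi_{s-1}$, (13) shows that the vectors $\Omega L_jy_j$, $j\in D^\star$, have Gram matrix $\mathrm{Id}+o(1)$. Hence, uniformly in $D\subset D^\star$,

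$$\Gamma(\emptyset)^2-\Gamma(D)^2=(1+o(1))\sum_{j\in D}\pi_j^2,\qquad\pi_j=\langle L_jy_j,\Omega L_su_s^\perp\rangle.$$

The difference $\Pi_{s-1}-\Omega$ is the projector onto the line spanned by $\Pi_{s-1}L_su_s$. So Lemma IV.1 gives

$$\pi_j=\langle L_jy_j,\Pi_{s-1}L_su_s^\perp\rangle+\tilde O(\mu^2).$$

Thus $|\pi_j|\lesssim\mu$ for all $j\in D^\star$, while (25) gives $\pi_j\ge m^{-1/2}$ for $j\in G$. The inequality $\Gamma(D_k)\le\Gamma(G)$ therefore forces $|D_k|\gtrsim|G|$, and (23) yields the lower bound in (4).

Finally, some block $j\notin S$ is non-zero for infinitely many $k$. For these $k$ we have $\|\eta_k^j\|=1$, and $\eta_k\to L^*v^\star$. Hence $v^\star$ violates (3). ∎
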